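# One Gradient per Sample Is Weaker than Two: A Squared-Logarithm Barrier for Local Steps under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ workers that communicate $N$ times and make $K$ sequential gradient queries between communications. The sample losses are convex, $H_s$-smooth, and have a common minimizer within distance $R$ of the starting point. Their mean is $L$-smooth. Novoselov, Dorn, Dvinskikh and Gasnikov asked whether algorithms that differentiate each sample once are as good as algorithms that reuse samples. We prove that, in polynomially large dimension, every randomized algorithm of the first kind has worst-case error at least a universal constant times

$$R^2\min\left\{L,\ \frac{\min\{L,\ H_s\log^2(eN)/K\}}{N^2}+\frac{H_s}{mKN}\right\}.$$

When $K\le (H_s/L)\log^2(eN)$, this determines the minimax rate up to constants for every $m$, and local steps give no improvement over accelerated minibatching. Two queries per sample suffice to remove the factor $\log^2(eN)$. For $m\ge N$, the two oracle models therefore differ by a factor of order at least $\min\{KL/H_s,\log^2(eN)\}$. This separation is unbounded, but polylogarithmic in $N$. We do not decide whether it can be polynomial in $N$.

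## 1 Introduction

Local steps are meant to replace communication by computation. Woodworth et al. [2] showed that, for general unbiased oracles of bounded variance, they essentially cannot beat the better of minibatching and running a single worker. Their oracle is not the gradient of a smooth loss, and they asked what changes when it is.

Novoselov et al. [1] studied this question under interpolation and distinguished two kinds of access to the losses.

- *Fresh samples.* Each loss is differentiated at one point. Accelerated minibatching has the communication term $LR^2/N^2$.
- *Sample reuse.* A loss may be differentiated at several points. Up to logarithms, the optimal communication term is $\min\{L,H_s/K\}R^2/N^2$.

Their lower bounds for the two models have the same order. They left open whether reuse is really needed. We show that it is, unless one gives up a factor $\log^2N$ in the speedup.

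### 1.1 Contributions

- *A lower bound specific to fresh samples* (Theorem 3.1). In high dimension, $K$ local queries cannot reduce the effective smoothness below order $\min\{L,H_s\log^2(eN)/K\}$. No restriction is placed on the algorithm or its messages. The bound also avoids the loss of $\log^2(em)$ in [1].
- *The minimax rate for many rounds* (Corollary 3.2). If $K\le(H_s/L)\log^2(eN)$, the gap in [1] closes at its upper end, up to universal constants. For fixed $K$ and $H_s/L$, this covers all large $N$.
- *A separation between one and two queries* (Theorem 4.1 and Corollary 4.2). Two queries per sample give the reuse rate with no logarithms. For $H_s=L$, $m\ge N$ and $K\le\log^2(eN)$, the second query is worth a factor of order $K$.

**Table 1.** The coefficient of $R^2/N^2$ in bounds on the minimax risk, without numerical constants. Lower bounds require large dimension.

| Access | Lower bound | Upper bound | Reference |
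|---|---|---|---|
| Unlimited reuse | $\min\{L,H_s/K\}/\log^2(em)$ | $\min\{L,H_s/K\}\log(eKN)$ | [1] |
| One query | $\min\{L,H_s/K\}/\log^2(em)$ | $L$ | [1] |
| One query | $\min\{L,H_s\log^2(eN)/K\}$ | | Theorem 3.1 |
| Two queries | | $\min\{L,H_s/K\}$ | Theorem 4.1 |

### 1.2 Related work

**Intermittent communication.** The closest work is [1]. Its hard losses hide information behind Bernoulli variables, and the resulting rate also holds under reuse. Our instance instead penalizes the noise that a worker adds to its iterate whenever it uses a fresh gradient. Local MixVR [3] improves on accelerated minibatching in some regimes. It evaluates samples at two points, so it is outside the scope of our lower bound.

**Lower bounds.** We start from Nemirovski's maximum of affine functions [4] and smooth it by infimal convolution, as in [5, 6]. Adding a convex wall to shield this function is an idea of Bubeck et al. [7], although our walls are different. The treatment of randomized algorithms adapts the exposure argument in [8] and [1, Lemma A.5]. Our logarithmic gain is inspired by the logarithmic growth of triangular truncation [9].

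**Variance reduction.** Our two-query method is MiG [10], a simplification of Katyusha [11], run on one worker as in distributed SVRG [12]. We add only the analysis of an estimated anchor gradient under interpolation.

## 2 Setting

Fix $0<L\le H_s$, $R>0$ and integers $m,K,N\ge1$. Norms are Euclidean, and the initial point is $0\in\mathbb R^d$.

**Intermittent communication.** We use the class $\mathrm{IC}(m,K,N)$ of [1]. Each of $m$ workers has $K$ sequential queries in each of $N$ rounds. A query may depend measurably on a random seed, on everything observed by anyone in earlier rounds, and on the worker's own replies in the current round. The output $\widehat x$ may depend on the seed and all replies.

**Assumption 1 (Interpolation).** The losses $f_\xi$, $\xi\sim\mathcal D$, are jointly measurable, convex and $H_s$-smooth. Some $x^*$ with $\|x^*\|\le R$ minimizes all of them. The objective $F=\mathbb E[f_\xi-f_\xi(x^*)]$ is $L$-smooth.

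**Minimax risk.** A query returns $\nabla f_\xi(x)$. Let $\mathfrak M_d^{\rm sg}$ be the infimum over algorithms of the worst-case value of $\mathbb EF(\widehat x)$ when every query uses a new independent sample. Define $\mathfrak M_d^{\rm two}$ in the same way when a sample may be queried twice.

We use two bounds from [1, Theorem 4.3 and Lemma A.4], valid in every dimension:

$$\frac{R^2}{8}\min\left\{L,\frac{H_s}{mKN}\right\}\le\mathfrak M_d^{\rm sg}\le288R^2\min\left\{L,\frac{H_s}{KN},\frac L{N^2}+\frac{H_s}{mKN}\right\}.\tag{2.1}$$

The three terms on the right come from returning $0$, serial SGD, and accelerated minibatching.

## 3 Fresh samples: a squared-logarithm barrier

**Theorem 3.1.** There is $d_0$, bounded by a polynomial in $m,K,N$ and $H_s/L$, such that for all $d\ge d_0$,

$$\mathfrak M_d^{\rm sg}\ge2^{-38}R^2\min\left\{L,\ \frac{\min\{L,H_s\log^2(eN)/K\}}{N^2}+\frac{H_s}{mKN}\right\}.$$

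**Corollary 3.2.** If $d\ge d_0$ and $K\le(H_s/L)\log^2(eN)$, then, up to universal constants,

$$\mathfrak M_d^{\rm sg}\asymp R^2\min\left\{L,\ \frac L{N^2}+\frac{H_s}{mKN}\right\}.$$

The better of returning $0$ and accelerated minibatching attains this rate.

The construction is in Appendix A, and the proofs are completed in Appendix C.

**The lower bound.** The objective is a smoothed maximum of $N+1$ links. To expose link $n+1$, a worker must lower link $n$ by moving along a direction first seen in the current round.

Each reply contains this direction together with a *tag*, a vector in a block of coordinates private to the sample. Under a random rotation, the worker can essentially only form linear combinations of replies. It therefore cannot use the direction without also using the tags. Convex *walls* respond to the tags by raising link $n$ relative to all later links. We show that this cancels the worker's progress.

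**Where the logarithms come from.** Smoothness forces the tag to change slowly from link to link. We spread it over about $\log N$ dyadic scales. The smoothness costs of the scales form a geometric series, while their effects on the walls add up. This gives one logarithm.

The wall gradients also enter the replies, so the worker can use them to undo the penalty. Their effect again forms a geometric series. We can therefore give the $r$-th largest scale a weight $r$, and summing these weights gives the second logarithm.

Finally, the worker may query old links to disable a wall. We use groups of $1,2,4,\dots$ scales, arranged so that queries which disable one group are paid for in the next coarser group.

## 4 Two queries per sample: a separation

**Theorem 4.1.** In every dimension,

$$\mathfrak M_d^{\rm two}\le800R^2\min\left\{L,\ \frac{\min\{L,H_s/K\}}{N^2}+\frac{H_s}{mKN}\right\}.$$

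**Corollary 4.2.** If $m\ge N$ and $d\ge d_0$, then

$$\mathfrak M_d^{\rm sg}\ge2^{-49}\min\{KL/H_s,\ \log^2(eN)\}\ \mathfrak M_d^{\rm two}.$$

The algorithm, given in Appendix B, subtracts two gradients of the same sample. On our instance, such a difference at nearby links cancels most of the tag at coarse scales. Gradients of different samples cannot do this, because their tags lie in different blocks.

## 5 Discussion and future work

Fresh samples cannot attain the reuse rate up to a constant, or even up to a single logarithm. With fresh samples in high dimension, and with $H_s=L$ and $m\ge N$, no guarantee $\epsilon(K)LR^2/N^2$ with $\epsilon(K)\to0$ can hold for all $N$.

We have not determined the rate when $KL/H_s$ is much larger than $\log^2N$. In that range, our results allow both an algorithm within a polylogarithmic factor of the reuse rate and a polynomial separation.

## A The lower bound

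### A.1 Tools

**Lemma A.1** ([1, Lemma A.3], with $c=1/5$). Given $R_0,M_0>0$, put $\bar r=2R_0+\max\{16R_0,320M_0\}$. There is a radial $C^1$ function $\omega$, equal to $1$ for $\|v\|\ge\bar r$, with the following property. Let $\varphi\ge0$ be convex, $L_0$-smooth and $M_0$-Lipschitz, with $\varphi(v^*)=0$ and $\|v^*\|\le R_0$. Then

$$\mathcal T\varphi(v)=(1-\omega(v))\varphi(v)+\tfrac25(\|v\|-R_0)_+^2$$

is convex and $(L_0+1)$-smooth, dominates $\varphi$, and vanishes at $v^*$. Its gradient lies in $\operatorname{span}\{v,\nabla\varphi(v)\}$, and in $\operatorname{span}\{v\}$ when $\|v\|\ge\bar r$.

For an integer $\ell\ge1$, define on $\mathbb Z$

$$\chi_\ell(t)=(1-|t|/\ell)_+,\qquad\Gamma_\ell(u)=\sum_t\chi_\ell(t)\chi_\ell(t+u).$$

Then $\sum_t\chi_\ell(t)=\ell$, and $\Gamma_\ell(u)=0$ for $|u|\ge2\ell-1$.

**Lemma A.2.** For every integer $u$, $|\Gamma_\ell(u+1)-\Gamma_\ell(u)|\le|2u+1|/\ell$.

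*Proof.* Put $\chi'(t)=\chi_\ell(t+1)-\chi_\ell(t)$. The centered second difference of $\Gamma_\ell$ at $u$ is $-\sum_t\chi'(t)\chi'(t+u)$. Its absolute value is at most $\sum_t\chi'(t)^2=2/\ell$. Since $\Gamma_\ell$ is even, $|\Gamma_\ell(1)-\Gamma_\ell(0)|\le1/\ell$. Summing second differences gives the claim for $u\ge0$, and evenness gives the rest. ∎

### A.2 Tags and walls

Put $q=N+1$ and

$$W_0=8\cdot2^{\lceil\log_2N\rceil},\qquad W_{g+1}=2^{-2^g-2}W_g.$$

Thus $N\le W_1<2N$. Let $G\ge0$ be the largest integer with $W_{G+1}\ge1$, and let $\Lambda=2^{G+1}$. Since $W_{G+2}<1$, we have $\lceil\log_2N\rceil<2\Lambda+2G$, and hence

$$\log(eN)\le3\Lambda.\tag{A.1}$$

For $0\le g\le G$, *group $g$* consists of the scales $\ell=2^{1-r}W_g$ with $1\le r\le2^g$. We call $r=r(\ell)$ the rank of $\ell$. The smallest scale in group $g$ is $8W_{g+1}$. All scales are distinct powers of two, each at least $8$, and their sum is at most $32N$.

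Introduce a coordinate $(\ell,b)$ for each scale $\ell$ and each $b\in\mathbb Z$. Define vectors supported on scale $\ell$ by

$$w_\ell(i)_b=\chi_\ell(i-b-\ell),\qquad s_\ell(j)_b=\chi_{\ell/2}(j-b-3\ell/2),$$

and set

$$s(j)=\sum_\ell s_\ell(j),\qquad w^g(i)=\sum_{\ell\text{ in group }g}r(\ell)\,w_\ell(i).$$

Let $P_j$ be the projection onto the coordinates with $b\le j$. Let $\mathcal B$ be the finite-dimensional space of coordinates with $-2\ell\le b\le q$. It contains $s(j)$ and $P_jw^g(i)$ whenever $1\le j\le q$ and $i\ge j$.

**Lemma A.3.** Let $j\le n$, $i\ge j$ and $k\ge1$. Fix a group $g$, and put

$$\Delta=w^g(n)-w^g(n+k),\qquad S_g(k)=\sum_{\ell\text{ in group }g}r(\ell)\min\{k,\ell\}.$$

Then $S_g(k)\ge4^g/2$, and:

1. $\|s(j)\|^2\le16N$ and $|\langle s(i+1)-s(i),s(j)\rangle|\le8$.
2. $\langle\Delta,s(j)\rangle\ge0$. If $n-j<2W_{g+1}$, then $\langle\Delta,s(j)\rangle\ge S_g(k)/16$.
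3. $|\langle\Delta,P_jw^g(i)\rangle|\le40S_g(k)$. If $n-j\ge2W_g$, this inner product is zero.

*Proof.* We have $S_g(k)\ge1+2+\dots+2^g\ge4^g/2$.

*Part 1.* The norm bound follows from $\|s_\ell(j)\|^2\le\ell/2$. With $u=i-j\ge0$, the inner product is $\sum_\ell[\Gamma_{\ell/2}(u+1)-\Gamma_{\ell/2}(u)]$. Only scales $\ell\ge u+2$ contribute. Lemma A.2 bounds the absolute value of the sum by $4(2u+1)/(u+2)\le8$.

*Part 2.* If $s_\ell(j)_b>0$, then $n-b>\ell$. So $n$ is on the descending side of $w_\ell(\cdot)_b$, and

$$w_\ell(n)_b-w_\ell(n+k)_b=\min\{k/\ell,\ w_\ell(n)_b\}\ge0.$$

Now let $n-j<2W_{g+1}$, so that $n-j\le\ell/4$ throughout the group. The coordinates with $\ell\le j-b\le3\ell/2$ carry mass at least $\ell/4$ of $s_\ell(j)$, and on them $w_\ell(n)_b\ge1/4$. Scale $\ell$ therefore contributes at least $r(\ell)\min\{k,\ell\}/16$.

*Part 3.* Put $E=\max\{n,i\}-j$ and $I_\ell=|\langle w_\ell(n)-w_\ell(n+k),P_jw_\ell(i)\rangle|$. We claim

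$$I_\ell=0\ \text{ if }2\ell\le E,\qquad I_\ell\le\min\{k,\ell\},\qquad I_\ell\le3k(E+k)/\ell.$$

The first statement holds because the supports are disjoint, and it gives the last assertion of Part 3. For the second, the entries of $w_\ell(n)-w_\ell(n+k)$ are at most $\min\{k/\ell,1\}$ in absolute value, while those of $w_\ell(i)$ sum to $\ell$.

For the third, first omit $P_j$. The inner product becomes $\Gamma_\ell(n-i)-\Gamma_\ell(n+k-i)$. Since $|n-i|\le E$, Lemma A.2 bounds its absolute value by $2k(E+k)/\ell$. Restoring $P_j$ deletes at most $E$ terms, each of size at most $k/\ell$.

Summing a geometric series over $\ell\ge\max\{k,E/2\}$ now gives $\sum_{\ell\ge k}I_\ell\le18k$.

Let $\rho$ be the number of scales in the group that are at least $k$. These have rank at most $\rho$. For $a\ge1$, the scale of rank $\rho+a$ is at most $2^{1-a}\min\{k,W_g\}$. Hence

$$\sum_\ell r(\ell)^2I_\ell\le18k\rho^2+\min\{k,W_g\}(2\rho^2+8\rho+12).$$

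If $\rho\ge1$, this is at most $20k\rho(\rho+1)\le40S_g(k)$. If $\rho=0$, it equals $12W_g\le12S_g(k)$. ∎

Set

$$\kappa=\frac1{\Lambda\sqrt{40K}},\qquad h=\max\left\{\frac{H_s}L,\ \frac{2^{22}K}{\Lambda^2}\right\}.$$

Then $h\ge1$ and $\sqrt h/16\ge640\kappa K$. For $1\le j\le q$ and $x\in\mathcal B$, define the walls

$$\phi_j^g(x)=\Bigl(\max_{i\ge j}\langle P_jw^g(i),x\rangle-\frac1K\Bigr)_+,\qquad\Theta_j(x)=\kappa\sum_{g=0}^G\bigl(\phi_j^g(x)+\phi_j^g(-x)\bigr).$$

The maximum involves finitely many distinct vectors, one of which is zero. So $\Theta_j$ is convex, even and nonnegative, and it vanishes near $0$. All its subgradients belong to the symmetric convex set

$$\mathcal U_j=2\kappa\sum_{g=0}^G\operatorname{conv}\{\pm P_jw^g(i):i\ge j\}.$$

The next lemma is the central estimate. It will be applied with $a_{\nu j}$ equal to the weight that a query places on link $j$ through the $\nu$-th reply of the current round.

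**Lemma A.4.** Let $1\le n<i\le q$.

1. If $P_nx=x$, then $\Theta_n(x)\ge\Theta_i(x)$.
2. Let $a_{\nu j}\ge0$ for $\nu\le K'\le K$ and $j\le n$, and put $a_j=\sum_\nu a_{\nu j}$. Let $\lambda_j\ge0$ with $\sum_{j\le n}\lambda_j\le1$. Suppose that, with arbitrary signs,
$$x_\nu\in\pm\sqrt h\sum_{j\le n}a_{\nu j}s(j)+\sum_{j\le n}(a_j+\lambda_j)\,\mathcal U_j.$$
Then $\sum_\nu[\Theta_n(x_\nu)-\Theta_i(x_\nu)]\ge a_n-1$.

*Proof.* If $P_nx=x$ and $j\ge n$, the maximum defining $\phi_j^g(x)$ is $\max_{i'\ge j}\langle w^g(i'),x\rangle$. It is nonnegative and nonincreasing in $j$. The same holds for $-x$, which proves Part 1.

For Part 2, evenness lets us take all signs positive. Note that $P_nx_\nu=x_\nu$. For $0\le g\le G+1$, put

$$A_g=\sum_{j:\,n-j<2W_g}a_j.$$

Then $A_0=A_1$ and $A_{G+1}\ge a_n$. By Lemma A.3, for every $k\ge1$,

$$\langle w^g(n)-w^g(n+k),x_\nu\rangle\ge S_g(k)\,b_{\nu g},\qquad b_{\nu g}=\frac{\sqrt h}{16}\sum_{j:\,n-j<2W_{g+1}}a_{\nu j}-80\kappa(A_g+1).$$

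If $b_{\nu g}\ge0$, it follows that

$$\phi_n^g(x_\nu)-\phi_i^g(x_\nu)\ge\frac{4^g}2b_{\nu g}-\frac1K.$$

This also holds if $b_{\nu g}<0$, since the left side is nonnegative. The corresponding difference at $-x_\nu$ is nonnegative too. Moreover, $\sum_\nu b_{\nu g}\ge80\kappa K(8A_{g+1}-A_g-1)$. Using $40\kappa^2K=\Lambda^{-2}$, we obtain

$$\sum_\nu[\Theta_n(x_\nu)-\Theta_i(x_\nu)]\ge\frac1{\Lambda^2}\sum_{g=0}^G4^g(8A_{g+1}-A_g-1)-(G+1)\kappa.$$

Because $A_0=A_1$,

$$\sum_{g=0}^G4^g(8A_{g+1}-A_g)=-A_0+\sum_{g=1}^{G+1}4^gA_g+\Lambda^2A_{G+1}\ge\Lambda^2a_n.$$

Finally, $\sum_{g\le G}4^g\le\Lambda^2/3$ and $(G+1)\kappa\le1/2$. ∎

### A.3 The instance

Let $M=mKN+1$ and $p=\lceil\max\{h,2M^2\}\rceil$. Write elements of $V=\mathbb R^q\times\mathcal B^p$ as $(y,x^1,\dots,x^p)$. On $V\times\mathcal B$, define

$$\Psi_j(y,x,t)=16(2q-j)-y_j+\sum_{\zeta=1}^p\Theta_j(x^\zeta)+\langle s(j),t\rangle,$$

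$$\Psi=\max\{0,\Psi_1,\dots,\Psi_q\},\qquad\Phi(z)=\min_{z'}\Bigl\{\Psi(z')+\tfrac12\|z-z'\|^2\Bigr\}.$$

Let $C_0\ge1$ bound all $\|w^g(i)\|$ and the Lipschitz constants of all $\Psi_j$. It can be taken polynomial in $N$ and $p$. The Moreau envelope $\Phi$ is nonnegative, convex, $1$-smooth and $C_0$-Lipschitz. Its gradient is $z-z'$, where $z'$ attains the minimum.

Regard $V$ as a subspace of $\mathbb R^d$, with orthogonal projection $\Pi$. A sample $\xi=(\zeta,\sigma)$ is uniform on $\{1,\dots,p\}\times\{\pm1\}$. For $v\in\mathbb R^d$ with $\Pi v=(y,x)$, put

$$\varphi_\xi(v)=\Phi\bigl(y,x,\sigma\sqrt h\,x^\zeta\bigr).$$

Apply Lemma A.1 with $R_0=32q^{3/2}$ and $M_0=C_0\sqrt{1+h}$. For an orthogonal matrix $U$ and $\mu=R_0/R$, define the losses

$$f_\xi(X)=\frac{H_s}{3h\mu^2}\,\mathcal T\varphi_\xi(\m U^\top X),\qquad X\in\mathbb R^d,$$

where the argument of $\mathcal T\varphi_\xi$ is the rescaled and unrotated point $v=\mu U^\top X$.

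**Lemma A.5.** These losses satisfy Assumption 1. Moreover, if $v=\mu U^\top X$ has $y_q\le1$ or $\|v\|\ge\bar r$, then

$$F(X)\ge\frac{H_sR^2}{384hq^2}.$$

*Proof.* Define $v^*\in V$ by $y_j^*=16(2q-j)$ and zero blocks. Then $\|v^*\|\le R_0$, and all $\Psi_j$ vanish at $(v^*,0)$. Hence every $\varphi_\xi$ vanishes at $v^*$.

Each $\varphi_\xi$ is $M_0$-Lipschitz. If $u^\zeta$ denotes block $\zeta$ of $\Pi u$, then

$$0\le\varphi_\xi(v+u)-\varphi_\xi(v)-\langle\nabla\varphi_\xi(v),u\rangle\le\tfrac12\bigl(\|u\|^2+h\|u^\zeta\|^2\bigr).$$

So $\varphi_\xi$ is $(1+h)$-smooth. Since $p\ge h$, the mean $\mathbb E\varphi_\xi$ is $2$-smooth. The map $\mathcal T$ commutes with expectation. By Lemma A.1, $f_\xi$ is therefore $H_s$-smooth, and $F$ has smoothness $H_s/h\le L$. The common minimizer $Uv^*/\mu$ has norm at most $R$.

Next, $\Psi\ge16q-y_q+\langle s(q),t\rangle$. Taking Moreau envelopes and averaging over $\sigma$ gives

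$$\mathbb E\varphi_\xi(v)\ge16q-y_q-\tfrac12(1+16N)\ge8q\qquad\text{if }y_q\le1.$$

If $\|v\|\ge\bar r$, then $\mathcal T\varphi_\xi(v)\ge\frac25R_0^2\ge8q$. In both cases $F(X)\ge8qH_s/(3h\mu^2)$, which is the stated bound. ∎

### A.4 Reduction to linear combinations

Fix an algorithm. By adding unused queries, we may assume it makes all $mKN$ queries. Draw $U$ from the Haar measure, independently of the seed and the samples.

Call each query, and also the output, a *slot*. The *ancestors* of a query are all queries of earlier rounds and the earlier queries of the same worker in its round. Every query is an ancestor of the output.

If $X_\alpha$ is the point chosen at slot $\alpha$, let $v_\alpha=\mu U^\top X_\alpha$. For a query with sample $\xi_\alpha=(\zeta_\alpha,\sigma_\alpha)$, define its *core reply* in $V$ by

$$g_\alpha=\nabla\varphi_{\xi_\alpha}(v_\alpha)\,\mathbf 1\{\|v_\alpha\|<\bar r\}.$$

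Set

$$\delta=\frac1{KC_0\sqrt{1+h}},\qquad\eta=\frac\delta{2\bar r},\qquad d_0=2M+\left\lceil\frac{4M^2\dim V}{\eta^2}\right\rceil.$$

Then $d_0$ is polynomially bounded, and every $\Theta_j$ vanishes on the ball of radius $\delta$.

**Lemma A.6.** If $d\ge d_0$, then with probability at least $1/2$ both of the following hold.

1. The indices $\zeta_\alpha$ are all distinct.
2. For every slot with $\|v_\alpha\|<\bar r$, the vector $\Pi v_\alpha$ is within $\delta$ of the span of its ancestors' core replies.

*Proof.* Property 1 fails with probability at most $M^2/(2p)\le1/4$.

Fix a slot. List its ancestors, followed by the slot itself, as $1,\dots,r$, in an order compatible with their dependence. Each listed point depends only on the seed and on replies earlier in the list.

Let $E_a$ be the span of the vectors $v_b$ and $\nabla\mathcal T\varphi_{\xi_b}(v_b)$ with $b\le a$. Condition on the seed, all samples, these vectors, and their images under $U$. Then $U$ is uniform among the orthogonal maps with the observed restriction to $E_a$. This follows by induction from Haar invariance, since each step reveals either $U^\top u$ or $Uu$ for a vector $u$ that is already determined.

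The point $X_{a+1}$ is determined by the conditioning. Let $e_{a+1}$ be the normalized component of $v_{a+1}$ orthogonal to $E_a$, or zero if this component vanishes. When nonzero, $e_{a+1}$ is conditionally uniform on the unit sphere of $E_a^\perp$. Thus $\mathbb E\|\Pi e_{a+1}\|^2\le\dim V/(d-2M)$. By Markov's inequality,

$$\sum_{a\le r}\|\Pi e_a\|^2\le\eta^2$$

except with probability $1/(4M)$.

The nonzero $e_a$ are orthonormal. By Lemma A.1 and induction, $v_r=u+\bar v$ with $u\in\operatorname{span}\{e_a:a\le r\}$ and $\bar v\in\operatorname{span}\{g_a:a<r\}$. On the event above, $\|\Pi u\|\le\eta\|u\|$. Also $\|u-\Pi u\|=\|v_r-\Pi v_r\|\le\|v_r\|$. Since $\eta\le1/2$, we get $\|u\|\le2\|v_r\|$, and therefore

$$\|\Pi v_r-\bar v\|\le2\eta\|v_r\|.$$

A union bound over the $M$ slots finishes the proof. ∎

### A.5 One link per round

Call the core reply of a query $\alpha$ in round $n$ *regular* if its $y$-component is $-\lambda$ and its blocks are

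$$u^\zeta+\mathbf 1\{\zeta=\zeta_\alpha\}\,\sigma_\alpha\sqrt h\sum_j\lambda_js(j),\qquad\zeta=1,\dots,p,$$

where:

- $\lambda\ge0$, $\sum_j\lambda_j\le1$, and $\lambda_j=0$ for $j>n$;
- $u^\zeta\in\sum_j\lambda_j\mathcal U_j$;
- $u^\zeta=0$ unless $\zeta$ was drawn at an ancestor of $\alpha$.

**Lemma A.7.** On the event of Lemma A.6, every core reply is regular.

*Proof.* Consider a query $\alpha$ in round $n$, and assume inductively that its ancestors have regular core replies. Zero is regular, so we may assume $\|v_\alpha\|<\bar r$.

Write $\Pi v_\alpha=(y,x)$, and choose $\bar v$ within $\delta$ of it as in Lemma A.6. Every block of $\bar v$ whose index was not drawn at an ancestor is zero. This includes block $\zeta_\alpha$. Hence $z=(y,x,\sigma_\alpha\sqrt h\,x^{\zeta_\alpha})$ satisfies

$$\|z-(\bar v,0)\|\le\sqrt{1+h}\,\delta\le1/C_0.\tag{A.2}$$

*Step 1: the truncated chain.* Let $z'$ be the proximal point of $\max\{0,\Psi_1,\dots,\Psi_n\}$ at $z$. The subdifferential rule for a maximum gives

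$$z-z'=\Bigl(-\lambda,\ (u^\zeta)_\zeta,\ \sum_j\lambda_js(j)\Bigr).\tag{A.3}$$

Here $\lambda$ satisfies the first regularity condition, and $u^\zeta$ is a subgradient of $\sum_j\lambda_j\Theta_j$ at $x^\zeta-u^\zeta$. This gives the second condition. It also says that $x^\zeta-u^\zeta$ is the proximal point of $\sum_j\lambda_j\Theta_j$ at $x^\zeta$.

If $\zeta$ was not drawn at an ancestor, then $\|x^\zeta\|\le\delta$. In that case $x^\zeta$ already minimizes this function, so $u^\zeta=0$. This is the third condition.

*Step 2: later links are inactive.* Put $\bar z=(\bar v,0)-(z-z')$. By (A.2), $|\Psi_j(z')-\Psi_j(\bar z)|\le1$ for all $j$.

Write $\bar v=\bar v_{\rm old}+\sum_\nu c_\nu g_\nu$. Here $\bar v_{\rm old}$ is a combination of core replies from earlier rounds, and $\nu$ ranges over the worker's earlier queries in this round. Let $\lambda^\nu$ be the weight vector of $g_\nu$, and set

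$$a_{\nu j}=|c_\nu|\lambda^\nu_j,\qquad a_j=\sum_\nu a_{\nu j}.$$

Fix $i>n$. We bound the three nonconstant parts of $\Psi_n(\bar z)-\Psi_i(\bar z)$.

- *The coordinates $y$.* Replies from earlier rounds vanish in coordinates $n,\dots,q$. So at $\bar z$ we have $y_n\le a_n+1$ and $y_i=0$.
- *The coordinate $t$.* At $\bar z$ it equals $-\sum_j\lambda_js(j)$. By Lemma A.3, Part 1, its contribution is at least $-8(i-n)$.
- *The walls.* Every block of $\bar z$ is fixed by $P_n$, so every block contributes a nonnegative amount. Since the sampled indices are distinct, $\bar v_{\rm old}$ vanishes on each block $\zeta_\nu$. That block of $\bar z$ therefore has the form of $x_\nu$ in Lemma A.4. Together, the walls contribute at least $a_n-1$.

Adding the constant terms gives

$$\Psi_n(\bar z)-\Psi_i(\bar z)\ge16(i-n)-(a_n+1)-8(i-n)+(a_n-1)\ge6.$$

The worker's coefficients have cancelled. In particular, $\Psi_i(z')<\Psi_n(z')$.

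*Step 3: the actual reply.* The function $\Psi$ dominates the truncated maximum everywhere and agrees with it at $z'$. So $z'$ is also the proximal point of $\Psi$, and $\nabla\Phi(z)$ is given by (A.3). The chain rule shows that $g_\alpha$ is regular. ∎

**Proposition A.8.** For $d\ge d_0$,

$$\mathfrak M_d^{\rm sg}\ge2^{-37}\frac{R^2}{N^2}\min\left\{L,\frac{H_s\log^2(eN)}K\right\}.$$

*Proof.* Work on the event of Lemma A.6. Since $q=N+1$, Lemma A.7 shows that all core replies vanish in coordinate $y_q$. At the output slot, either $\|v\|\ge\bar r$ or $y_q\le\delta\le1$. By Lemma A.5 and $q\le2N$,

$$\mathbb EF(\widehat x)\ge\frac{H_sR^2}{768hq^2}\ge\frac{H_sR^2}{3072hN^2}.$$

The expectation includes $U$, so the bound holds for some fixed $U$. By (A.1),

$$\frac{H_s}h\ge\frac1{9\cdot2^{22}}\min\left\{L,\frac{H_s\log^2(eN)}K\right\}.$$

It remains to note that $9\cdot3072<2^{15}$. ∎

## B The upper bound with two queries

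Assume $K\ge2$ and $N\ge3$, and put

$$n=\lfloor K/2\rfloor,\qquad T=\lfloor(N-1)/2\rfloor,\qquad\beta=\min\left\{\frac14,\frac{2m}{T+7}\right\},\qquad\theta_t=\frac4{t+7}.$$

**The algorithm.** In the first round, one worker runs $K$ steps of SGD with step size $1/(2H_s)$. By [1, Lemma B.3], the average $\tilde x_0$ of its query points satisfies $\mathbb EF(\tilde x_0)\le2H_sR^2/K$.

Start with $z_0=0$. Epoch $t=1,\dots,T$ takes two rounds and uses $\theta=\theta_t$, $\gamma=\beta/(H_s\theta)$ and $\tilde x=\tilde x_{t-1}$.

1. The workers average $mK$ fresh gradients at $\tilde x$ to obtain $\widehat g$.
2. One worker draws $n$ fresh samples. With $u_k=\theta z_k+(1-\theta)\tilde x$, it computes
$$z_{k+1}=z_k-\gamma\bigl(\nabla f_{\xi_k}(u_k)-\nabla f_{\xi_k}(\tilde x)+\widehat g\bigr),\qquad0\le k<n.$$
It sets $\tilde x_t=\frac1n\sum_{k=1}^nu_k$, and the next epoch starts from $z_n$.

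The output is $\tilde x_T$.

**Proposition B.1.** The algorithm satisfies

$$\mathbb EF(\tilde x_T)\le\frac{776H_sR^2}{KN^2}+\frac{24H_sR^2}{mKN}.$$

*Proof.* Fix an epoch. Put $e=\widehat g-\nabla F(\tilde x)$, and write the update direction as $\nabla F(u_k)+\varepsilon_k+e$. Then $\varepsilon_k$ has conditional mean zero. Let

$$D_k=F(\tilde x)-F(u_k)-\langle\nabla F(u_k),\tilde x-u_k\rangle.$$

Every convex $H_s$-smooth function $f$ satisfies

$$\|\nabla f(a)-\nabla f(b)\|^2\le2H_s\bigl[f(a)-f(b)-\langle\nabla f(b),a-b\rangle\bigr].$$

Applying this with $a=\tilde x$ and with $b=u_k$ or $b=x^*$ gives

$$\mathbb E\|\varepsilon_k\|^2\le2H_s\mathbb ED_k,\qquad\mathbb E\|e\|^2\le\frac{2H_s}{mK}\mathbb EF(\tilde x).$$

Smoothness and convexity of $F$ give

$$F(u_{k+1})\le(1-\theta)(F(\tilde x)-D_k)+\theta\langle\nabla F(u_k),z_{k+1}-x^*\rangle+\frac{H_s\theta^2}2\|z_{k+1}-z_k\|^2.$$

Substitute $\nabla F(u_k)=(z_k-z_{k+1})/\gamma-\varepsilon_k-e$ and use

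$$-\theta\langle\varepsilon_k,z_{k+1}-z_k\rangle\le\theta\gamma\|\varepsilon_k\|^2+\frac\theta{4\gamma}\|z_{k+1}-z_k\|^2.$$

Since $\beta\le1/4$ and $\theta\le1/2$, the total coefficients of $\mathbb ED_k$ and $\mathbb E\|z_{k+1}-z_k\|^2$ are nonpositive. With $r_k=\mathbb E\|z_k-x^*\|^2$, we get

$$\mathbb EF(u_{k+1})\le(1-\theta)\mathbb EF(\tilde x)+\frac\theta{2\gamma}(r_k-r_{k+1})-\theta\,\mathbb E\langle e,z_{k+1}-x^*\rangle.$$

To bound the last term, let $z_k^\circ$ be the run with the same starting point and samples, but with $e=0$. Given the start of the epoch, it is independent of the centered vector $e$. Each update is a gradient step on a convex $\theta H_s$-smooth function of $z$. As $\gamma\theta H_s\le2$, the step is nonexpansive, so $\|z_k-z_k^\circ\|\le n\gamma\|e\|$. The last term is thus at most

$$\theta n\gamma\,\mathbb E\|e\|^2\le\frac\beta m\mathbb EF(\tilde x)\le\frac\theta2\mathbb EF(\tilde x).$$

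Averaging over $k$ yields

$$\frac{\mathbb EF(\tilde x_t)}{\theta_t^2}\le\frac{1-\theta_t/2}{\theta_t^2}\mathbb EF(\tilde x_{t-1})+\frac{H_s}{2\beta n}(r_0-r_n).$$

Since $(1-\theta_t/2)\theta_t^{-2}\le\theta_{t-1}^{-2}$, these inequalities telescope:

$$\mathbb EF(\tilde x_T)\le\frac{49\,\mathbb EF(\tilde x_0)+8H_sR^2/(\beta n)}{(T+7)^2}.$$

Now use $n\ge K/3$, $T+7\ge N/2$ and $1/\beta\le4+(T+7)/(2m)$. ∎

## C Proofs of the main results

*Proof of Theorem 3.1.* Average Proposition A.8 and the lower bound in (2.1). Then use $a+\min\{L,b\}\ge\min\{L,a+b\}$ for $a,b\ge0$. ∎

*Proof of Corollary 3.2.* Under the hypothesis, the inner minimum in Theorem 3.1 equals $L$. The matching upper bound is in (2.1). ∎

*Proof of Theorem 4.1.* If $K=1$ or $N\le2$, the upper bound in (2.1) already implies the claim. Otherwise, choose the better guarantee between (2.1) and Proposition B.1. ∎

*Proof of Corollary 4.2.* For $m\ge N$, Theorem 4.1 gives $\mathfrak M_d^{\rm two}\le1600H_sR^2/(KN^2)$. Compare this with Proposition A.8. ∎
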